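# Online Facility Location with Multiple Advice and Hard Capacities: Optimal Ratios with Constant Headroom

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online metric facility location with multiple advice when a facility cannot serve arbitrarily many clients. The sites are known in advance, and the cost of each site is an arbitrary nondecreasing function of its load, so hard capacities are included. Each of the n clients arrives with k suggested sites and must be assigned irrevocably. We compare with solutions that keep *headroom* ε ∈ (0, 1], meaning that they pay for a load of ⌈(1+ε)u⌉ wherever they place u clients.

We give a deterministic algorithm that is O(ε⁻¹ log 2k)-competitive against the best such solution that gives every client one of its suggestions. The ratio does not depend on the number of clients, the number of sites, the capacities or the metric. A second deterministic algorithm uses no advice and is O(ε⁻² log n / log log n)-competitive against all solutions with headroom ε. The two can be combined.

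For fixed ε both ratios are optimal, even among randomized algorithms, and in general neither is attainable without headroom. No headroom is needed when doubling a load increases its cost by at most a constant factor.

## 1 Introduction

In online facility location, clients arrive one at a time and each must be assigned at once to a facility. The goal is to minimize the cost of the facilities plus the distances travelled by the clients. Without information about the future, the best competitive ratio is Θ(log n / log log n) [Meyerson, 2001, Fotakis, 2008].

Such information is often available from several sources that disagree. Almanza et al. [2021] showed that an algorithm can compete with the best *mixture* of these sources, at a ratio that depends only on the number of suggested facilities.

Their algorithm relies on the fact that an open facility solves the problem in its neighbourhood for good. This fails for depots, servers and clusters of bounded size. A facility may fill up with clients that had good alternatives. Later clients are then pushed to other facilities, which fill up in turn, so one mistake can spread through the whole space. A nearby facility is also no longer a substitute for the right one, since it may be much smaller. We ask whether advice keeps its value in this setting.

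**Our results.** We allow every site its own nondecreasing cost as a function of its load. This is the *universal* facility location problem of Mahdian and Pál [2003]. The sites and their costs are known in advance, and the algorithm always pays the true cost. The solution it is compared with must keep headroom ε.

For hard capacities, the results can also be read as resource augmentation. An algorithm that may stretch each capacity u to ⌈(1+ε)u⌉ competes with solutions that use the original capacities in full.

- With k suggestions per client, a deterministic algorithm is O(ε⁻¹ log 2k)-competitive against the best mixture of the suggestions (Theorem 3.1). The logarithm multiplies only the facility cost of the mixture, and the algorithm does not need to know ε.
- Without advice, a deterministic algorithm is O(ε⁻² log n / log log n)-competitive (Theorem 3.2). One algorithm attains both guarantees (Corollary 3.2.1).
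- For fixed ε, both bounds are optimal (Theorem 4.1). Without headroom, two suggestions per client already force a ratio of Ω(log n) (Theorem 4.2).

Thus any constant headroom makes arbitrary load costs as easy, up to a constant factor, as uniform costs without capacities. We do not determine the best dependence on ε.

For non-uniform opening costs, soft capacities, concave costs and polynomial congestion costs of fixed degree, our bounds hold without headroom. In the setting of Almanza et al. [2021], with advice sets S₁, …, Sₖ and union S, we obtain their O(log |S|) bound deterministically. Against the best single set S*, we replace their ratio O(log log n · (log k + log |S*|)) by O(log k) (Corollary 3.1.1).

**Techniques.** We cut each site into blocks of fixed cost and capacity, and give each block a price that never decreases. Clients are routed along augmenting paths on which forward edges count twice, a rule taken from the matching algorithm of Raghvendra [2016]. Headroom lets us bound the prices by a fraction 1/(1+ε) of the very quantity that we are trying to bound.

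The initial price of a block is its cost per slot, as in the treatment of soft capacities by Jain and Vazirani [2001]. Hence a block that fills up pays for itself. A block that never fills up behaves like an uncapacitated facility.

Blocks are selected with multiplicative weights, in the manner of Alon et al. [2009] and Anand et al. [2022]. The weights are rounded by a deterministic rule that loses a constant factor for arbitrary costs. The rule prefers blocks around which the weight is concentrated, using a radius in the spirit of Mettu and Plaxton [2003].

**Related work.** Anand et al. [2022] introduced the benchmark that picks one of k suggestions at each step, and gave a fractional O(log k)-competitive algorithm for uncapacitated facility location. Lattanzi et al. [2026] round fractional solutions online. They lose a constant factor for uniform costs, and O(log log Δ) in expectation for non-uniform costs, where Δ is the aspect ratio. Our rounding rule avoids the latter loss by using the fact that the sites are known in advance.

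A single prediction is studied by Jiang et al. [2022] and Azar et al. [2022]. The generic combiners of Azar et al. [1993] and Mahdian et al. [2012] compete with the best single algorithm, but not with mixtures.

Offline, hard capacities and universal costs admit constant-factor approximations [Mahdian and Pál, 2003, An et al., 2017]. Online, Cygan et al. [2018] treat uniform capacities when a facility can be opened at every client. Algorithms for non-metric problems exceed the capacities by logarithmic or polylogarithmic factors [Azar et al., 2013, Bhawalkar et al., 2014].

With hard capacities and no opening costs, our problem is online transportation. It has a constant ratio when the capacities are doubled [Kalyanasundaram and Pruhs, 2000]. With exact capacities its ratio grows with the number of sites [Meyerson et al., 2006, Bansal et al., 2014, Seth et al., 2026].

## 2 Preliminaries

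We are given a metric space (X, d) and a finite set S ⊆ X of *sites*. Site i has a nondecreasing cost function f_i : {0, 1, 2, …} → [0, ∞] with f_i(0) = 0. For example, a site with opening cost c and hard capacity u has f_i = c on {1, …, u} and f_i = ∞ beyond.

A sequence P of n clients, which are points of X, arrives online. Each client must be assigned irrevocably to a site. The algorithm pays the distances from the clients to their sites, plus Σ_i f_i(final load of i). We assume that P has an assignment of finite cost. We also assume that some number U ≥ 2n is known. It serves only to keep our objects finite, and it enters none of the ratios. Logarithms are in base 2.

**Benchmarks.** Consider an assignment σ : P → S and let ε ∈ [0, 1]. Write P_i = σ⁻¹(i) and

D = Σ_p d(p, σ(p)),  F_i = f_i(⌈(1+ε)|P_i|⌉),  F = Σ_i F_i.

Let OPT_ε(P) be the minimum of D + F over all σ, so that OPT₀(P) is the ordinary optimum. For ε > 0, the benchmark pays for at least one spare slot at every site it uses.

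**Advice.** Client p arrives with a list L_p of at most k sites. We write OPT_ε(P, L) for the minimum of D + F over the assignments with σ(p) ∈ L_p for all p.

More generally, p may arrive with a probability vector μ_p on S. A list corresponds to the uniform vector on it. The algorithm may use sites that were not suggested.

**Blocks.** Let cap_i(c) = max{u ≤ U : f_i(u) ≤ c}. Site i has a *block* of cost 0 and capacity cap_i(0). For each integer j, it also has a block of cost 2^j and capacity cap_i(2^j) − cap_i(2^{j−1}). We discard the blocks of capacity zero, which leaves finitely many.

We write c_g and u_g for the cost and the capacity of block g, and a_g = c_g / u_g for its *rate*.

**Fact 2.1.** (i) If the load of site i is at most the total capacity of a set of its blocks, then the cost of that load is at most their total cost.

(ii) For every σ and every site i with P_i ≠ ∅ and F_i < ∞, there is a set G_i of blocks of i with total capacity at least (1+ε)|P_i| and total cost at most 4F_i. Each of them costs at most 2F_i, and with any block G_i contains all cheaper blocks of i.

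*Proof.* Let c be zero or a power of two. The blocks of i of cost at most c have total capacity cap_i(c) and total cost at most 2c. For (i), let c be the largest cost in the set. For (ii), let c be the least such number with c ≥ F_i. ∎

We write d(p, g) for the distance from p to the site of g. We also view g as a new point, attached to its site by an edge of length a_g. The resulting distance δ extends d, satisfies the triangle inequality, and has δ(p, g) = d(p, g) + a_g. Balls B(x, r) are closed and are taken with respect to δ.

## 3 The Algorithm

Our main result is the following.

**Theorem 3.1.** There is a deterministic online algorithm with the following guarantee. For every ε ∈ (0, 1] and every assignment σ, its cost is at most

O(1/ε) · ( D + Σ_{i : P_i ≠ ∅} F_i log(4/μ_i) ),  where μ_i = min_{p ∈ P_i} μ_p(i).

In particular, with lists of size at most k, its cost is O(ε⁻¹ log 2k) · OPT_ε(P, L).

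**Corollary 3.1.1.** (i) If f_i(2u) ≤ c · f_i(u) for all i and u, where c ≥ 1, then the cost is O(c log 2k) · OPT₀(P, L).

(ii) Suppose that opening costs are uniform, that there are no capacities, and that advice sets S₁, …, Sₖ with union S are given in advance. Then one deterministic algorithm is O(log 2|S|)-competitive against the best solution using facilities of S, and O(log 2k)-competitive against the best solution using a single S_j.

*Proof.* For (i), note that OPT₁ ≤ c · OPT₀. For (ii), let L_p consist of the point nearest to p in each S_j. Let μ_p be the average of the uniform vectors on S and on L_p, and take ε = 1. ∎

The same framework works without advice.

**Theorem 3.2.** For every ε ∈ (0, 1] there is a deterministic online algorithm that uses no advice and, on n ≥ 4 clients, has cost O(ε⁻² log n / log log n) · OPT_ε(P).

**Corollary 3.2.1.** For every ε ∈ (0, 1] there is a deterministic online algorithm whose cost on n ≥ 4 clients is

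O( min{ ε⁻¹ log(2k) · OPT_ε(P, L),  ε⁻² (log n / log log n) · OPT_ε(P) } ).

Theorem 3.2 and its corollary are proved in Appendix C. The rest of this section describes the algorithm of Theorem 3.1 and states the lemmas behind it.

### 3.1 Assigning the clients

Algorithm MAKEROOM keeps a set of open blocks and a *tentative* assignment M of the past clients to open blocks. A block g is *full* if M assigns u_g clients to it. Each block has a *price* θ_g. Each past client has a *level*

y_p = d(p, M(p)) + θ_{M(p)}.

The level of the newly arrived client is a separate variable that starts at 0.

These numbers define a directed graph on the clients and the open blocks:

- there is an arc p → g if 2d(p, g) + θ_g ≤ y_p;
- there is an arc g → p if M(p) = g.

Each client also has a *radius* r_p, and its level may not exceed K·r_p, where K ≥ 2 is a parameter. Radii start at r_min, the least positive rate (or 1 if there is none).

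When a level reaches its limit, the algorithm calls a procedure BUY(p, r), with r = r_p. The call ends in one of two ways.

- It is *answered*: the procedure opens a block g with δ(p, g) ≤ Kr/2.
- It is *charged*: the procedure may open some blocks, and the radius of p doubles. We then speak of the charge (p, r), whose *amount* is r.

**Algorithm 1** MAKEROOM, with parameter K and procedure BUY

```
 1: open all blocks of cost 0; set θ_g ← a_g for every block g
 2: for each arriving client p_0 do
 3:    y_{p_0} ← 0;  r_{p_0} ← r_min
 4:    while all blocks in Z, the set of nodes reachable from p_0, are full do
 5:       if some client p in Z has y_p = K·r_p then
 6:          call BUY(p, r_p); if the call is charged, set r_p ← 2r_p
 7:       else raise all levels and prices in Z at the same speed, until
             an arc leaves Z or the test of line 5 succeeds
 8:    take a simple path p_0 → g_1 → p_1 → ... → g_ℓ with g_ℓ not full
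 9:    for 0 ≤ j < ℓ, set M(p_j) ← g_{j+1} and recompute the level of p_j
10:    assign p_0 irrevocably to the site of g_ℓ
```

A past client is in Z exactly when its block is, so line 7 respects the definition of the levels. Only the tentative assignment is ever revised.

### 3.2 Opening blocks with advice

For Theorem 3.1 we take K = 1000 and use procedure HEARKEN as BUY. It keeps a weight w_g for every block, initially 0.

For a power of two φ, the *φ-weight* of a ball is the total current weight of the blocks in it, open or closed, that cost at least φ. Let s_φ(g) be the least s such that B(g, s) has φ-weight at least 1/2.

**Algorithm 2** HEARKEN(p, r)

```
1: E ← the cheapest closed block in B(p, r) of each site that has one
2: if some g in E has c_g ≤ r then open g and answer
3: else if the total weight of E is at least 1 then
4:    φ ← the least cost of a block of E
5:    among all closed blocks g of cost φ, open one that minimizes
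         δ(p, g) + 4·s_φ(g), and answer
6: else
7:    for each g in E, with site i, do
8:       w_g ← min{1, w_g + (r / c_g)·(w_g + μ_p(i))};  if w_g = 1, open g
9:    charge the call
```

In line 5, a cheapest block h of E is a candidate with δ(p, h) ≤ r and s_φ(h) ≤ 2r. So the chosen block g satisfies

δ(p, g) + 4 s_φ(g) ≤ 9r,  (1)

and the answer is valid.

### 3.3 Analysis

Let ρ_p be the highest level that client p ever has, and let R = Σ_p ρ_p. We call a block opened by BUY a *survivor* if it never becomes full. The next two lemmas hold for any procedure BUY with which the algorithm terminates.

**Lemma 3.3.** The cost of MAKEROOM is at most 3R plus the total cost of the survivors.

To bound R, fix ε ∈ (0, 1] and an assignment σ with F < ∞. We say that a charge (p, r) *misses* block g if g is closed when the call is made and δ(p, g) ≤ r. For g ∈ G_i, let miss(g) be the total amount of the charges that belong to clients of P_i and miss g. Set

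MISS = Σ_i max_{g ∈ G_i} miss(g),

where i ranges over the sites used by σ.

**Lemma 3.4.** R ≤ (6K/ε) · (D + 4F + MISS).

This is the only place where headroom is used. A good procedure must therefore miss little and leave cheap survivors. HEARKEN does both.

**Lemma 3.5.** With HEARKEN, MISS ≤ 4 Σ_i F_i log(4/μ_i).

**Lemma 3.6.** Let Y_φ be the final total weight of the blocks of cost at least φ. Line 5 of HEARKEN opens at most 4Y_φ survivors of cost φ.

**Lemma 3.7.** With HEARKEN, the survivors cost at most R in total.

These lemmas and Theorem 3.1 are proved in Appendices A and B.

## 4 Lower Bounds

For constant ε, both of our ratios are tight. The instance is that of Fotakis [2008], and we only observe that it has few sites.

**Theorem 4.1.** Even with unit opening costs and no capacities, every randomized algorithm has ratio Ω(log k) against OPT_ε(P, L), and ratio Ω(log n / log log n) against OPT_ε(P), for every ε ∈ [0, 1].

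Next we show that headroom cannot be dropped. We adapt the usual star instance for online matching (see Meyerson et al. [2006]) so that each client needs at most two suggestions.

**Theorem 4.2.** With hard capacities, no opening costs and lists of size at most 2, every randomized algorithm has ratio Ω(log(1/ε)) against OPT_ε(P, L), as ε → 0. Against OPT₀(P, L), and hence against OPT₀(P), its ratio is Ω(log n).

Both theorems are proved in Appendix D.

## 5 Conclusion

With known sites and constant headroom, online facility location with arbitrary load costs has competitive ratio Θ(log k) against the best mixture of k ≥ 2 suggestions. Without advice the ratio is Θ(log n / log log n). Randomization improves neither bound by more than a constant factor.

The dependence on the headroom remains open. For constant k, we have only placed it between log(1/ε) and 1/ε.

# Supplementary Material

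## A Properties of Algorithm MAKEROOM

We first collect the invariants of the algorithm.

**Lemma A.1.** The following hold throughout the execution.

(i) Line 9 increases no level, and y_p ≤ K·r_p for every client p.

(ii) The real load of each site equals the tentative load of its blocks. A full block stays full. Prices never decrease, and θ_g = a_g unless g is full.

(iii) When BUY(p, r) is called, every open block g that is not full has δ(p, g) > Kr/2.

(iv) The total amount of all charges is at most 2R/K.

(v) At the end, Σ_{g full} c_g ≤ Σ_{g full} u_g θ_g ≤ R.

*Proof.* (i) A client that moves along an arc p → g gets level d(p, g) + θ_g ≤ y_p. Line 7 stops when a limit is reached.

(ii) Line 9 adds one to the load of g_ℓ and preserves all other loads, which matches line 10. Line 7 raises only the prices of full blocks.

(iii) We have p ∈ Z and g ∉ Z, so there is no arc p → g. Hence 2δ(p, g) ≥ 2d(p, g) + a_g > y_p = Kr.

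(iv) A charge (p, r) occurs at level Kr ≤ ρ_p, and the amounts of the successive charges of p double.

(v) A full block g holds u_g clients, each of level at least θ_g ≥ a_g. ∎

Next we check that every client is served.

**Lemma A.2.** Let Λ exceed r_min, all block costs and all distances δ(p, g). Suppose that BUY answers every call with r ≥ Λ that is made while some block is closed. Then MAKEROOM terminates, after a number of iterations polynomial in n, the number of blocks and log(Λ/r_min).

*Proof.* Consider a call for the new client p₀ with r ≥ Λ. By Lemma A.1(iii), all open blocks are full. The blocks have total capacity at least n, so some block is closed and the call is answered. An answer creates an arc from Z to an empty block, which ends the loop.

Hence the level of p₀ stays below 2KΛ during its own arrival. No other level rises faster, so all levels stay below 2nKΛ. Each client is therefore charged O(log(2nΛ/r_min)) times.

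Finally, Z does not shrink during the loop, and each execution of line 7 is followed by a growth of Z or by a call. ∎

Line 2 of HEARKEN ensures the hypothesis of this lemma.

**PROOF OF LEMMA 3.3.** Consider the path in line 8. Let

A = Σ_{j=0}^{ℓ−1} d(p_j, g_{j+1}),  A′ = Σ_{j=1}^{ℓ−1} d(p_j, g_j).

We add up the inequalities that define the arcs p_j → g_{j+1}. The prices of g₁, …, g_{ℓ−1} cancel, and we get 2A − A′ ≤ y_{p₀} ≤ ρ_{p₀}. By the triangle inequality,

d(p₀, g_ℓ) ≤ A + A′ = 2(2A − A′) − 3(A − A′) ≤ 2ρ_{p₀} − 3(A − A′).

Now A − A′ is the change in Σ_p d(p, M(p)), a quantity that starts at zero and is never negative. So the total distance paid is at most 2R.

By Fact 2.1(i) and Lemma A.1(ii), the facility cost is at most the total cost of the open blocks. The full ones cost at most R by Lemma A.1(v). The others are survivors or cost nothing. ∎

The next lemma compares the level of a client with the price of an arbitrary block.

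**Lemma A.3.** Let miss_p(g) be the total amount of the charges of p that miss g, and let θ_g be the final price of g. For every client p and every block g,

ρ_p ≤ θ_g + 2d(p, g) + 2K·(δ(p, g) + miss_p(g)).

*Proof.* Let b be the highest level that p has while g is closed, with b = 0 if there is no such time. We claim that b ≤ 2K(δ(p, g) + miss_p(g)).

Suppose that b > 0, so that c_g > 0. Let r be the radius of p when level b is attained, so b ≤ Kr. If r = r_min, then r ≤ a_g ≤ δ(p, g). Otherwise the charge (p, r/2) was made earlier, while g was closed. Either r/2 < δ(p, g), or this charge misses g. The claim follows in every case.

Consider the first moment at which p is present and g is open, if there is one. At that moment y_p − θ_g ≤ b. From then on, this difference can increase only in line 7, with p ∈ Z and g ∉ Z. That line stops at the latest when the difference reaches 2d(p, g). Since prices never decrease, we conclude that ρ_p ≤ θ_g + max{b, 2d(p, g)}. ∎

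**PROOF OF LEMMA 3.4.** Fix a site i used by σ. Let D_i = Σ_{p ∈ P_i} d(p, i), and let κ_i ≥ (1+ε)|P_i| be the total capacity of G_i.

We sum Lemma A.3 over p ∈ P_i, and average over g ∈ G_i with coefficients u_g/κ_i. Since |P_i|/κ_i ≤ 1/(1+ε) and u_g a_g = c_g, we obtain

Σ_{p ∈ P_i} ρ_p ≤ (1/(1+ε)) Σ_{g ∈ G_i} u_g θ_g + (2K+2) D_i + 2K Σ_{g ∈ G_i} c_g + 2K max_{g ∈ G_i} miss(g).

Now sum over i. In Σ_i Σ_{g ∈ G_i} u_g θ_g, the full blocks contribute at most R, by Lemma A.1(v). Every other block contributes c_g, and these costs add up to at most 4F. Therefore

R ≤ R/(1+ε) + 4F + (2K+2) D + 8KF + 2K·MISS ≤ R/(1+ε) + 3K(D + 4F + MISS).

Since ε/(1+ε) ≥ ε/2, the lemma follows. ∎

## B Proofs for Procedure HEARKEN

**PROOF OF LEMMA 3.5.** We may assume that μ_i > 0. Let g ∈ G_i, and let (p, r) be a charge with p ∈ P_i that misses g.

During this call, E contains a block h of site i with c_h ≤ c_g. So h ∈ G_i, and line 8 updates w_h. We attribute the charge to h. Since line 2 did not apply, r < c_h.

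Every charge attributed to h, except possibly the last, leaves w_h < 1. Such a charge multiplies w_h + μ_i by at least 1 + r/c_h ≥ 2^{r/c_h}. This quantity starts at μ_i, never decreases, and never exceeds 2. Hence the amounts attributed to h add up to at most

c_h log(2/μ_i) + c_h = c_h log(4/μ_i).

Summing over h ∈ G_i gives miss(g) ≤ 4F_i log(4/μ_i). ∎

The difficulty in Lemma 3.6 is that calls with smaller and smaller radii can see the same weight. We show that every survivor can be matched either with weight that is its own, or with weight that appears after it is opened.

**PROOF OF LEMMA 3.6.** Fix φ. In this proof, weight always means φ-weight.

Number the calls that open a survivor of cost φ in line 5 as 1, …, N, in order of time. Call j has client p_j and radius r_j, and opens g_j. Let s_j be the value of s_φ(g_j) at that time, and let h_j be a block of cost φ in its set E. Define

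Q_j = B(g_j, s_j),  V_j = B(p_j, 9r_j).

By (1), Q_j ⊆ V_j. At call j, the ball Q_j has weight at least 1/2, and B(p_j, r_j) has weight at least 1. Survivors are never full, so Lemma A.1(iii) gives

δ(p_l, g_j) > 500 r_l  for all j < l.  (2)

Let Γ_j be the connected component of j in the intersection graph of V_j, V_{j+1}, …, V_N. Let T_j be the union of the balls of Γ_j.

Removing j splits Γ_j into components. Each of them equals Γ_l for its least index l, and we call these indices l the *children* of j. This defines a forest in which Γ_j consists of j and its descendants. If neither of two distinct nodes j and l is an ancestor of the other, then T_j and T_l are disjoint.

**Fact 1.** T_j ⊆ B(p_j, 10r_j).

We use downward induction on j. Let l be a child of j, so that T_l meets V_j. By the inductive hypothesis, δ(p_l, g_j) ≤ 10r_l + 18r_j. Together with (2), this gives r_l < r_j/20. So every point of T_l is within 9r_j + 20r_l ≤ 10r_j of p_j.

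We call j *private* if Q_j is disjoint from T_l for every child l of j.

**Fact 2.** There are at most 2Y_φ private nodes.

It suffices to show that their balls Q_j are pairwise disjoint. If neither node is an ancestor of the other, the two balls lie in disjoint sets T. If j′ is a proper descendant of the private node j, then Q_{j′} lies in T_l for a child l of j, and so it misses Q_j.

**Fact 3.** Let l be a child of j such that T_l meets Q_j. Then B(p_l, r_l) gains weight at least 1/2 between calls j and l.

By Fact 1, δ(g_j, p_l) ≤ s_j + 10r_l. So (2) gives s_j > 490 r_l.

Suppose that B(p_l, r_l) already had weight at least 1/2 at call j. The block h_l lies in this ball, so at that time s_φ(h_l) ≤ 2r_l. It has cost φ and is still closed at call l, so it was a candidate in line 5 of call j. Its value there was

δ(p_j, h_l) + 4s_φ(h_l) ≤ δ(p_j, g_j) + (s_j + 10r_l) + r_l + 8r_l < δ(p_j, g_j) + 4s_j.

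This contradicts the choice of g_j. Hence the ball had weight less than 1/2 at call j. It has weight at least 1 at call l.

**Fact 4.** There are at most 2Y_φ nodes that are not private.

For each such node j, choose a child l as in Fact 3. We claim that no increase of weight is counted for two different pairs (j, l) and (j′, l′).

We have l ≠ l′, since a node has only one parent. If neither of l and l′ is an ancestor of the other, the two balls are disjoint. If l is an ancestor of l′, then j′ ≥ l, and the two periods of time do not overlap. The remaining case is symmetric. The total increase of weight is Y_φ, so the fact follows.

Facts 2 and 4 give N ≤ 4Y_φ. ∎

**PROOF OF LEMMA 3.7.** Let W = Σ_g c_g w_g, with the final weights.

At a charge (p, r), the set E has weight less than 1 and contains at most one block of each site. So the charge increases Σ_g c_g w_g by at most 2r. By Lemma A.1(iv), W ≤ 4R/K.

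There are three kinds of survivors.

- Those opened in line 8 have weight 1, so they cost at most W.
- Those opened in line 5 cost at most Σ_φ 4φY_φ = 4 Σ_g w_g Σ_{φ ≤ c_g} φ ≤ 8W, by Lemma 3.6. Here φ ranges over the powers of two.
- A survivor opened in line 2 of a call (p, r) costs at most r ≤ ρ_p/K. It lies within distance r of p, and radii never decrease. So by Lemma A.1(iii), there is no later call for p. These survivors cost at most R/K in total.

The sum is at most 37R/K ≤ R. ∎

### B.1 Proof of Theorem 3.1

By Lemmas 3.3 and 3.7, the cost is at most 4R. By Lemmas 3.4 and 3.5,

4R ≤ (24K/ε) · ( D + 4F + 4 Σ_i F_i log(4/μ_i) ),

with K = 1000. Since log(4/μ_i) ≥ 2, this is the claimed bound. The algorithm uses neither σ nor ε. If σ follows lists of size at most k, then μ_i ≥ 1/k for every site that it uses. ∎

## C Robustness

### C.1 Opening blocks without advice

Assume for now that we know a bound N ≥ 4 on the number of clients. Set

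λ = max{2, √(log N)},  K = 14λ,  β = 24K/ε.

The *scale* of a radius r is the least integer power of λ that is at least r. We denote it by r̄, so r ≤ r̄ < λr.

As in the algorithm of Fotakis [2008], nearby clients pool their payments until they can afford a facility.

**Algorithm C.1** CHIPIN(p, r)

```
1: if B(p, r) contains no closed block then charge the call and return
2: g ← a cheapest closed block in B(p, r); the type of the call is (c_g, r̄)
3: I ← the unspent charges (q, r') of this type with d(p, q) ≤ 2·r̄
4: if r + (total amount of I) ≥ c_g / β then
5:    take a minimal subset of I for which this inequality holds,
         and mark its charges as spent on g
6:    open g and answer
7: else charge the call, and record the charge as unspent, with its type
```

Since β ≥ 1, the hypothesis of Lemma A.2 holds. A recorded charge of type (φ, r̄) has amount less than φ/β. By minimality, the total amount spent on a block g is therefore less than 2c_g/β.

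**Lemma C.1.** With CHIPIN, the survivors cost at most 72R/ε.

*Proof.* A survivor opened by a call (p, r) costs at most β times the sum of r and the amount spent on it. As in the proof of Lemma 3.7, this is the last call for p, and r ≤ ρ_p/K. Each charge is spent at most once. So by Lemma A.1(iv), the total is at most 3βR/K = 72R/ε. ∎

**Lemma C.2.** Let H = 2 + log N / log λ. With CHIPIN,

MISS ≤ (2/β) · ((4H + 2) F + R).

*Proof.* For each site i used by σ, fix the block g ∈ G_i that maximizes miss(g). Consider a charge (p, r) with p ∈ P_i that misses g. It is recorded with a type (φ, r̄) such that φ ≤ c_g, and so r < c_g/β.

We divide these charges into four groups.

- *Charges with r ≤ c_g/(βN).* The amounts of each client double, so these add up to at most 2c_g/β. The remaining charges have at most H different scales.

- *Remaining charges that are never spent.* Those of one type (φ, r̄) are all within r̄ of g, and hence within 2r̄ of each other. The test in line 4 failed for the last of them, so their total amount is less than φ/β. Summing over φ ≤ c_g and over the scales gives at most 2Hc_g/β.

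- *Remaining charges that are spent on survivors.* Suppose that a call (p′, r′) spends such a charge, of scale r̄, on a survivor g′. Then δ(p′, g) ≤ 3r̄ and δ(g′, g) ≤ 4r̄. A later call (p″, r″) of this kind with the same scale would have δ(p″, g′) ≤ 7r̄ < Kr″/2, contrary to Lemma A.1(iii). So there is at most one such survivor per scale, and it costs at most c_g. The group contributes at most 2Hc_g/β.

- *Remaining charges that are spent on blocks that become full.* We bound these for all sites at once. The sets P_i are disjoint, so no charge is counted twice. By Lemma A.1(v), their total is at most Σ_{h full} 2c_h/β ≤ 2R/β.

Since c_g ≤ 2F_i, summing over i proves the lemma. ∎

**Lemma C.3.** On at most N clients, MAKEROOM with CHIPIN has cost O(ε⁻² log N / log log N) · OPT_ε(P).

*Proof.* We have (6K/ε)·(2/β) = 1/2. So Lemmas 3.4 and C.2 give

R ≤ (12K/ε)(D + 4F) + (4H + 2) F.

By Lemmas 3.3 and C.1, the cost is at most (3 + 72/ε) R. Both K and H are O(log N / log log N). ∎

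### C.2 Switching between algorithms

Without capacities, one can switch between algorithms by copying the decisions of the current one [Mahdian et al., 2012]. Here this would add their loads together. Instead we follow their load vectors lazily, a standard device for online matching (see, e.g., Antoniadis et al. [2020]).

**Lemma C.4.** Suppose that several online algorithms are simulated on P. Suppose also that, upon each arrival, an online rule selects one of them. Call a maximal interval with the same selection a *phase*. Let C_j be the total cost, up to the end of phase j, of the algorithm selected in phase j. Then there is an online algorithm of cost at most 2 Σ_j C_j.

*Proof.* For two multisets of points of equal size, let EMD be the cost of a cheapest perfect matching between them. Let z_t be the multiset of sites that the algorithm selected at time t uses for the first t clients. Let x_t be the corresponding multiset for the new algorithm.

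When the t-th client p arrives, take a cheapest matching between x_{t−1} + p and z_t. Among these, take one that matches as many elements of x_{t−1} as possible to copies of their own site. We assign p to its partner i.

We claim that i occurs more often in z_t than in x_{t−1}. Otherwise, some copy of i in x_{t−1} is matched to a different site. Exchanging its partner with that of p does not increase the cost, and matches one more element to its own site. This contradicts our choice.

So the final load of each site is at most its load under the selected algorithm at the end of some phase. The facility cost is thus at most the sum of the facility parts of the C_j.

For the distances, we have

d(p, i) + EMD(x_t, z_t) ≤ EMD(x_{t−1} + p, z_t) ≤ EMD(x_{t−1}, z_{t−1}) + EMD(z_{t−1} + p, z_t).

Within a phase, the last term is at most the distance that the selected algorithm pays for p. At a switch, it is at most the total distance paid by the old algorithm up to time t − 1, plus the total distance paid by the new one up to time t. Summing over t bounds our total distance by twice the sum of the distance parts of the C_j. ∎

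**PROOF OF THEOREM 3.2.** Let N_j = 2^(2^j) for j ≥ 1. At time t, select the algorithm of Lemma C.3 for the least N_j ≥ t, simulated from the first client.

The value OPT_ε of a prefix of P is at most OPT_ε(P). So C_j = O(ε⁻² · 2^j/j) · OPT_ε(P). The sum of these bounds is within a constant factor of its last term, for which 2^j ≤ 2 log n. Lemma C.4 completes the proof. ∎

**PROOF OF COROLLARY 3.2.1.** Simulate the algorithms of Theorems 3.1 and 3.2. Start with the one that is cheaper on the first client. Switch whenever the selected algorithm has cost more than twice the other.

Each C_j is at most twice the smaller of the two costs at the end of phase j. This smaller cost at least doubles from one switch to the next. So Σ_j C_j is at most six times the smaller final cost, and Lemma C.4 applies. ∎

## D Proofs of the Lower Bounds

By Yao's principle, it suffices to consider a deterministic algorithm on a random input.

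**PROOF OF THEOREM 4.1.** Take a complete binary tree of depth H ≥ 2, in which the edges between depths j − 1 and j have length H^{−j}. Every node is an uncapacitated site of opening cost 1, so headroom has no effect. Every list consists of all k = 2^{H+1} − 1 nodes.

Choose a uniformly random path v₀, …, v_H from the root to a leaf. In phase j, for j = 1, …, H − 1, present H^j clients at v_j. Serving all of them at v_H costs at most

1 + Σ_{j=1}^{H−1} H^j Σ_{l > j} H^{−l} ≤ 2.

Suppose that, at the end of phase j, the algorithm has no facility in the subtree of v_j. Then it has paid distance at least 1 in this phase. Otherwise, fix one facility in that subtree. With probability at least 1/2, it lies outside the subtree of v_{j+1}.

The sets subtree(v_j) ∖ subtree(v_{j+1}) are disjoint, so the expected cost is at least (H − 1)/2. Finally, H = Ω(log k), and n ≤ H^H gives H = Ω(log n / log log n). ∎

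**PROOF OF THEOREM 4.2.** Let q ≥ 2 be an integer with εq ≤ 1/8, and let u = 4(q + 1).

The metric is a star with centre s₀, leaves s₁, …, s_q and edges of length 1. All nodes are sites with no opening cost. The *nominal* capacity is (q − 1)u at the centre and u at each leaf. A site of nominal capacity v has hard capacity ⌈(1+ε)v⌉. The total capacity in excess of the nominal one is at most

ε(2q − 1)u + q + 1 ≤ u/2.

First, qu clients arrive at the centre. For each j, exactly u of them have the list {s₀, s_j}. Then q − 1 distinct leaves are visited in uniformly random order. At each visit, u clients arrive at the leaf, and their list contains only that leaf.

Consider the solution that sends to the unvisited leaf the u clients that list it, and leaves all other clients where they arrive. It follows the lists and respects the nominal capacities. So OPT_ε(P, L) ≤ u.

After j visits, (q + j)u clients have arrived. The centre and the visited leaves can hold at most (q − 1 + j)u + u/2 of them. So the q − j other leaves hold at least u/2 clients, and the next leaf to be visited has expected load at least u/(2(q − j)).

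If that leaf has load x and excess capacity e, then at least x − e of its u new clients must travel a distance of at least 1. Hence the expected cost is at least

Σ_{j=0}^{q−2} u/(2(q − j)) − u/2,

which is Ω(u log q) as q grows.

For ε > 0, take q = ⌊1/(8ε)⌋. For ε = 0, every q is allowed, and n = O(q²). ∎
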